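# Order Estimation and Sequential Universal Coding of a Hidden Markov Source: A Short Proof by Majority Vote

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short, self-contained proof of the theorem of Liu and Narayan on a finite-alphabet stationary ergodic hidden Markov source (HMS). The theorem states that their mixture estimator of the number of states is strongly consistent, that it underestimates with exponentially small probability and overestimates with probability $O(n^{-3})$, and that the sequential code driven by it has average redundancy at most $\frac12\log n$ per parameter, plus a constant. The difficult part is underestimation. We show, by Dini's theorem, that a single set of words of a fixed length separates the source from all models with fewer states, whatever their initial states. A majority vote over blocks then yields the exponential bound. No divergence rate, limit theorem for likelihoods, mixing estimate or large deviation theorem is used. The proof also gives overestimation probability $O(n^{-4})$ and needs no prior bound on the order.**

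*Index Terms*—**Hidden Markov source, order estimation, strong consistency, mixture distribution, majority vote, sequential coding, redundancy.**

## I. Introduction

The number of states of a hidden Markov source (HMS), called its order, is seldom known in advance, although it governs the cost of compressing the source. An early estimator of the order, due to Finesso [7], and another due to Kieffer [12], are strongly consistent but require the maximization of a likelihood. Liu and Narayan [16] replaced maximized likelihoods by mixture distributions. They proved that the resulting estimator is strongly consistent, bounded both of its error probabilities, and deduced a redundancy bound for a sequential code. These assertions [16, Proposition 3.5, Lemmas 4.2 and 4.3, and the second Proposition 4.1] form the theorem considered here.

Most of the effort in [16] goes into excluding underestimation. The argument starts from the almost sure convergence of normalized log-likelihood ratios to a divergence rate (cf. Leroux [15]). The convergence is made uniform by truncating the parameters and using equicontinuity. The rate is then bounded away from zero with the help of an equivalence theorem for probabilistic automata. Finally, exponential decay is obtained from a Chernoff-type theorem of Perez [18].

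Later treatments also rest on the asymptotics of the likelihood; see [1, ch. 15] and Dumont [6]. Gassiat and Boucheron [9] dispensed with the prior bound on the order for closely related penalized estimators, and identified the optimal underestimation exponent by large deviation methods. Fuh and Pang [8] have recently obtained error exponents for general hidden Markov models, under ergodicity, smoothness and identifiability conditions that are not assumed in [16].

A second line of work is based on tests, and is the closest to ours. Douc, Moulines, Olsson, and van Handel [5] separate the true source from a given alternative by empirical frequencies and a concentration inequality, as one step in proving consistency of the maximum likelihood estimate. They cover nonergodic finite-state alternatives. Kiefer and Sistla [11] show that two given hidden Markov chains with mutually singular laws can be told apart, block by block, with exponentially small error. Ryabko [20] uses compactness of the parameter set to obtain consistent tests of a bound on the order. Gassiat and Rousseau [10] obtain Bayesian order estimates, with a prior that gives little weight to slowly mixing chains.

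In this paper, we construct one test that has exponentially small errors against all models of lower order simultaneously, and read off the underestimation bound from it. Two of the devices are classical: controlling a mixture by a test goes back to Schwartz [21], and amplifying a test by repetition over blocks is familiar from [21] and Le Cam [14]. The step that we have not seen in this setting is Lemma 3.1, which supplies the test to be amplified. The overestimation and coding arguments are condensed from [16].

Section II describes the model. The test and the order estimator are treated in Section III, and the sequential code in Section IV. Section V compares the proof with earlier ones. The inequalities needed for the mixtures are proved in the Appendix.

## II. Preliminaries

Let $\mathcal X=\{1,\dots,q\}$, $q\ge2$, and give $\mathcal X^\infty$ the product topology. We write $x_1^n=(x_1,\dots,x_n)$, and identify a set of words of length $n$ with the set of infinite sequences that begin with one of them. Logarithms written $\log$ are to base 2.

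For $j\ge1$, let $\Theta^j$ be the compact set of all pairs $\theta=(A,B)$ of stochastic matrices, where $A=\{a_{uv}\}$ is $j\times j$ and $B=\{b_{ux}\}$ is $j\times q$. The hidden states $S_0,S_1,\dots$ form a Markov chain with transition matrix $A$, and the symbol $X_i$ is drawn from row $S_i$ of $B$. Given $S_0=s_0$, the output law is

$$
P_\theta(x_1^n|s_0)=\sum_{s_1^n}\ \prod_{i=1}^n a_{s_{i-1}s_i}\,b_{s_ix_i}. \tag{2.1}
$$

Let $\Theta_0^j\subseteq\Theta^j$ consist of the parameters for which $A$ has a unique stationary distribution $\pi$ or, equivalently, a unique closed communicating class. For these parameters, put $P_\theta=\sum_s\pi(s)P_\theta(\cdot|s)$. Zero entries and periodic chains are allowed.

*Throughout, the observed source is $P=P_{\theta^*}$, with $\theta^*$ in $\Theta_0^k$, and $k$ is its order, that is,*

$$
P\ne P_\theta\qquad\text{for all }\theta\in\Theta_0^j,\quad j<k. \tag{2.2}
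$$

This is the minimality assumption of [16].

We shall use three textbook facts.

**(F1)** A finite Markov chain almost surely enters a closed communicating class. In an irreducible finite chain, periodic or not, and from any initial state, the relative frequency of each finite path converges almost surely to its stationary probability (cf. [17, ch. 1]).

**(F2)** If $\mu$ is a finite Borel measure on a metric space, $G$ is a Borel set and $\epsilon>0$, then $\mu(G\setminus K)\le\epsilon$ for some closed set $K\subseteq G$.

**(F3)** (Dini's theorem.) Continuous functions on a compact space that decrease pointwise to zero do so uniformly.

Let $G$ be the Borel set of sequences in $\mathcal X^\infty$ in which every finite word $w$ has limiting relative frequency $P(w)$. The following lemma is the only place where (2.2) is used.

*Lemma 2.1:* Let $k\ge2$. Then $P_{\theta^*}(G|s)=1$ for every state $s$, and $P_\theta(G|s)=0$ for every $\theta$ in $\Theta^{k-1}$ and every state $s$.

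*Proof:* Consider any parameter $\theta$ and any initial state. The hidden chain almost surely enters a closed communicating class $R$. Restricting $\theta$ to $R$ gives a parameter $\theta_R$ in $\Theta_0^{|R|}$. After the entrance time, the pairs $(S_i,X_i)$ form an irreducible chain on $\{(u,x):u\in R,\ b_{ux}>0\}$. By (F1), every word $w$ then has limiting frequency $P_{\theta_R}(w)$, almost surely.

If $\theta=\theta^*$, there is only one class $R$, and $P_{\theta_R}=P$. If $\theta$ is in $\Theta^{k-1}$, then $|R|<k$, so (2.2) gives a word $w$ with $P_{\theta_R}(w)\ne P(w)$. □

## III. Estimation of the Order of an HMS by Mixtures

We begin by constructing the test. The first lemma turns the separation of Lemma 2.1 into a uniform separation at a finite length.

*Lemma 3.1:* Let $k\ge2$. There exist $l\ge1$ and $W\subseteq\mathcal X^l$ such that, for all initial states,

$$
P_{\theta^*}(W^c|s)\le\tfrac1{16},\qquad P_\theta(W|s)\le\tfrac1{16}\quad\text{for all }\theta\in\Theta^{k-1}.
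$$

*Proof:* By Lemma 2.1 and (F2), applied to $\mu=\sum_sP_{\theta^*}(\cdot|s)$, there is a closed set $K\subseteq G$ with $P_{\theta^*}(K^c|s)\le1/16$ for all $s$. Let $W_l$ be the set of prefixes of length $l$ of the sequences in $K$. As subsets of $\mathcal X^\infty$, the $W_l$ contain $K$, so each of them satisfies the first inequality.

Since $K$ is closed, the $W_l$ decrease to $K$. Hence the functions

$$
f_l(\theta)=\max_sP_\theta(W_l|s),\qquad\theta\in\Theta^{k-1},
$$

decrease to $\max_sP_\theta(K|s)$, which is zero by Lemma 2.1. They are continuous by (2.1), and $\Theta^{k-1}$ is compact. By (F3), some $f_l$ is at most $1/16$ everywhere. Take $W=W_l$. □

*Lemma 3.2 (Majority Vote):* Let $k\ge2$, and let $l$ be as in Lemma 3.1. For each $n$ there is a set $T_n\subseteq\mathcal X^n$ such that

$$
P(T_n^c)\le2^{-\lfloor n/l\rfloor},\qquad P_\theta(T_n|s)\le2^{-\lfloor n/l\rfloor}\quad\text{for all }\theta\in\Theta^{k-1}\text{ and all }s.
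$$

*Proof:* Put $m=\lfloor n/l\rfloor$, and cut the first $ml$ symbols into $m$ blocks of length $l$. Let $T_n$ be the event that at least $m/2$ of the blocks lie in $W$.

Let $\theta$ be in $\Theta^{k-1}$. Given all states and symbols up to time $(i-1)l$, the $i$th block has law $P_\theta(\cdot|S_{(i-1)l})$, so it lies in $W$ with conditional probability at most $1/16$. Thus any $h$ specified blocks all lie in $W$ with probability at most $16^{-h}$. There are at most $2^m$ ways of specifying $\lceil m/2\rceil$ blocks, whence

$$
P_\theta(T_n|s)\le2^m\,16^{-m/2}=2^{-m}.
$$

On $T_n^c$, at least $m/2$ blocks lie in $W^c$. The same argument with $\theta^*$ and $W^c$ gives $P_{\theta^*}(T_n^c|s)\le2^{-m}$ for every $s$, and so $P(T_n^c)\le2^{-m}$. □

We turn to the mixtures of [16]. Let $\nu_j$ be the prior on $\Theta^j$ under which the $2j$ rows of $A$ and $B$ are independent, each with a Dirichlet$(\frac12,\dots,\frac12)$ distribution. Define

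$$
Q_j(x_1^n)=\frac1j\sum_{s=1}^j\int P_\theta(x_1^n|s)\,\nu_j(d\theta),\qquad d_j=j(j+q-2). \tag{3.1}
$$

The number $d_j$ is the dimension of $\Theta^j$. The next lemma is Csiszár's inequality [3], [16, Lemma 3.4], with the dependence of the constant on $j$ made explicit. It is proved in the Appendix.

*Lemma 3.3 (Csiszár):* There is an absolute constant $C\ge1$ such that, for all $j\ge1$, $\theta$ in $\Theta^j$, states $s$, $n\ge2$ and $x_1^n$ in $\mathcal X^n$,

$$
P_\theta(x_1^n|s)\le C^jn^{d_j/2}\,Q_j(x_1^n).
$$

Adding unreachable states to $\theta^*$ places it in $\Theta^j$ for any $j\ge k$. Averaging over the initial state therefore gives

$$
P(x_1^n)\le C^jn^{d_j/2}\,Q_j(x_1^n),\qquad j\ge k,\quad n\ge2. \tag{3.2}
$$

Given a bound $k_0\ge k$, the estimator $\hat k_n=\hat k_n(x_1^n)$ of Liu and Narayan [16, eq. (3.7)] is the largest integer $j$, $2\le j\le k_0$, for which

$$
Q_j(x_1^n)>n^{(d_j+5)/2}\,Q_{j-1}(x_1^n), \tag{3.3}
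$$

and is 1 if there is no such $j$.

*Remark:* We also allow $k_0=\infty$. The estimator remains well defined. Indeed, $Q_j(x_1)=1/q$ for all $j$, so $\hat k_1=1$. For fixed $n\ge2$, the ratio $Q_j(x_1^n)/Q_{j-1}(x_1^n)$ is bounded in $j$ by (A.4), so (3.3) holds for only finitely many $j$.

*Proposition 3.4:* Let $k\le k_0\le\infty$.

a) (*Overestimation.*) For $n\ge2C$,

$$
P(\hat k_n>k)\le2C^kn^{-(k+2+q/2)}\le2C^kn^{-4}.
$$

b) (*Underestimation.*) There exists $\lambda>0$ such that

$$
\limsup_n\frac1n\log P(\hat k_n<k)\le-\lambda.
$$

c) (*Strong consistency.*) $\lim_n\hat k_n=k$, $P$-a.s.

*Proof:* a) Let $j>k$. If $\hat k_n(x_1^n)=j$, then (3.2), applied to $j-1$, and (3.3) give

$$
P(x_1^n)\le C^{j-1}n^{(d_{j-1}-d_j-5)/2}Q_j(x_1^n)=(C/n)^{j-1}n^{-2-q/2}\,Q_j(x_1^n),
$$

because $d_j-d_{j-1}=2j+q-3$. Summing over these words yields $P(\hat k_n=j)\le(C/n)^{j-1}n^{-2-q/2}$. The sum over $j>k$ is bounded by a geometric series of ratio $C/n\le1/2$, which proves a).

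b) For $k=1$ the event is empty, so let $k\ge2$. If $\hat k_n(x_1^n)<k$, then (3.3) fails for $j=k$, and (3.2) gives

$$
P(x_1^n)\le C^kn^{d_k+5/2}\,Q_{k-1}(x_1^n).
$$

Sum this inequality over those words in $T_n$ for which $\hat k_n<k$. Since $Q_{k-1}$ is an average of the measures $P_\theta(\cdot|s)$ with $\theta$ in $\Theta^{k-1}$, Lemma 3.2 yields

$$
\begin{aligned}
P(\hat k_n<k)&\le P(T_n^c)+C^kn^{d_k+5/2}\,Q_{k-1}(T_n)\\
&\le\big(1+C^kn^{d_k+5/2}\big)\,2^{-\lfloor n/l\rfloor}.
\end{aligned} \tag{3.4}
$$

This proves b) with $\lambda=1/l$.

c) By a) and b), $\sum_nP(\hat k_n\ne k)<\infty$, and the Borel–Cantelli lemma applies. □

## IV. Sequential Universal Coding of an HMS

*Sequential Code (SC) [16]:* The first symbol is assigned probability $1/q$. For $i\ge1$, the symbol $x_{i+1}$ is assigned conditional probability $Q_{\hat k_i}(x_{i+1}|x_1^i)$. These probabilities are passed to an arithmetic coder.

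Since $\hat k_i$ depends only on $x_1^i$, the decoder can reproduce it, and

$$
Q_{\rm SC}(x_1^n)=\frac1q\prod_{i=1}^{n-1}Q_{\hat k_i}(x_{i+1}|x_1^i)
$$

is a probability distribution on $\mathcal X^n$. Exact arithmetic coding [2, sect. 13.3] thus gives a uniquely decodable code whose length satisfies

$$
L_{\rm SC}(x_1^n)\le\log\frac1{Q_{\rm SC}(x_1^n)}+2. \tag{4.1}
$$

*Proposition 4.1:* Let $k\le k_0\le\infty$. There is a random variable $Z\ge0$ with $E_P[Z]<\infty$ such that, $P$-a.s., for all $n\ge2$,

$$
L_{\rm SC}(X_1^n)-\log\frac1{P(X_1^n)}\le\frac{k(k+q-2)}2\log n+Z.
$$

In particular, the average redundancy of SC is at most $\frac12k(k+q-2)\log n+E_P[Z]$.

*Proof:* Since $Q_k(x_1)=1/q$,

$$
\log\frac{Q_k(x_1^n)}{Q_{\rm SC}(x_1^n)}=\sum_{i=1}^{n-1}\log\frac{Q_k(x_{i+1}|x_1^i)}{Q_{\hat k_i}(x_{i+1}|x_1^i)}.
$$

The $i$th term vanishes if $\hat k_i=k$, and is otherwise at most $\log(2i+q)$ by (A.4). Together with (4.1) and (3.2) for $j=k$, this gives the stated inequality with

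$$
Z=2+k\log C+\sum_{i\ge1}\mathbf 1(\hat k_i\ne k)\log(2i+q).
$$

By Proposition 3.4, $P(\hat k_i\ne k)=O(i^{-4})$, so $E_P[Z]<\infty$. □

*Remarks:*

i) The constant $E_P[Z]$ depends on the source. The corresponding constant in [16] is written $e(k_0)$, the source having been fixed. It is obtained there from a series of the same error probabilities, and so depends on the source as well.

ii) The code is called optimal in [16] because the coefficient $d_k/2$ matches a lower bound quoted there from Rissanen [19]. That converse is a separate result, which we neither use nor reprove.

## V. Discussion

Lemmas 2.1, 3.1 and 3.2 above take the place of Lemmas 2.2, 2.3, 2.5, 2.6, 3.1 and 3.2 of [16], of the covering argument in its Lemma 4.3, and of the results on divergence rates, automata and large deviations that these invoke. Strong consistency needs no argument of its own, since it follows from the two error bounds.

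The saving has two sources. First, earlier proofs bound $Q_{k-1}(x_1^n)$ by the maximum likelihood over $\Theta^{k-1}$, and must then control that maximum along the sample path. In (3.4) we need only the probability $Q_{k-1}(T_n)$ of one event, and a uniform bound on such a probability passes directly to a mixture.

Second, we never ask that the word frequencies of a competing model approach their own limits at a uniform rate. No such rate exists, as the following example shows.

*Example:* Let a two-state chain change state with probability $\epsilon>0$, and let each state emit its own label. Each label has limiting frequency $1/2$, yet the first $n$ symbols are all equal with probability $(1-\epsilon)^{n-1}$. For fixed $n$, this probability tends to 1 as $\epsilon\to0$.

Lemma 3.1 asks only that the output of a competing model cease to be a prefix of a sequence in $K$. Once this happens, it remains so. The probabilities involved are therefore monotone, and Dini's theorem makes their convergence uniform. The only price is that Lemma 2.1 must cover reducible chains, so that the parameter set is compact.

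The argument gives no explicit value of $l$, and the exponent $1/l$ is not claimed to be optimal. The theorem of [16] likewise asserts only that some positive exponent exists. For the optimal exponent we refer to Gassiat and Boucheron [9].

## Appendix

### A. Proof of Lemma 3.3

Following Csiszár [3], we apply a bound for memoryless sources along each hidden path. That bound is of the type given by Krichevsky and Trofimov [13] and Davisson *et al.* [4], and we derive it first.

Write $(a)_m=a(a+1)\cdots(a+m-1)$, with $(a)_0=1$ and $0^0=1$. Let $n_1,\dots,n_r$ be nonnegative integers with sum $N$. If $(U_1,\dots,U_r)$ has the Dirichlet$(\frac12,\dots,\frac12)$ distribution, the Dirichlet integral reads

$$
E\Big[\prod_tU_t^{n_t}\Big]=\frac{\prod_t(1/2)_{n_t}}{(r/2)_N}. \tag{A.1}
$$

We claim that there is an absolute constant $c\ge1$ such that, for every $r\ge1$, every probability vector $(p_1,\dots,p_r)$ and every $n\ge\max\{N,2\}$,

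$$
\prod_tp_t^{n_t}\le c\,n^{(r-1)/2}\,E\Big[\prod_tU_t^{n_t}\Big]. \tag{A.2}
$$

The case $N=0$ is trivial, so let $N\ge1$. For some absolute constant $c_1$ and all $m\ge0$,

$$
(m/e)^m\le(1/2)_m\le c_1(m/e)^m. \tag{A.3}
$$

The left inequality follows by summing $\int_i^{i+1}\ln y\,dy\le\ln(i+\frac12)$, which holds by concavity, over $0\le i<m$. The right one follows from Stirling's formula, since $(1/2)_m=(2m)!/(4^mm!)\sim\sqrt2\,(m/e)^m$. The left side of (A.2) is largest at $p_t=n_t/N$, so (A.3) gives

$$
\prod_tp_t^{n_t}\le\frac{\prod_t(n_t/e)^{n_t}}{(N/e)^N}\le c_1\frac{\prod_t(1/2)_{n_t}}{(1/2)_N}
=c_1\frac{(r/2)_N}{(1/2)_N}\,E\Big[\prod_tU_t^{n_t}\Big].
$$

Moreover,

$$
\frac{(r/2)_N}{(1/2)_N}\le\prod_{i=0}^{n-1}\Big(1+\frac{(r-1)/2}{i+1/2}\Big)\le\frac{r(r+2)}3\Big(\frac n2\Big)^{(r-1)/2}.
$$

Here the factors $i=0,1$ are evaluated exactly. The others are bounded using $1+y\le e^y$ and $1/(i+\frac12)\le\int_i^{i+1}dy/y$, which holds by convexity. Since $r(r+2)2^{-(r-1)/2}$ is bounded in $r$, (A.2) follows.

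Now fix $x_1^n$ and a hidden path $s_0^n$. The corresponding summand of (2.1) is a product of $2j$ monomials of degree at most $n$, one in each row of $A$ (where $r=j$) and one in each row of $B$ (where $r=q$). The rows are independent under $\nu_j$, and $j(j-1)+j(q-1)=d_j$. By (A.2), the summand is therefore at most $c^{2j}n^{d_j/2}$ times its $\nu_j$-integral. Summing over $s_1^n$ gives

$$
P_\theta(x_1^n|s_0)\le c^{2j}n^{d_j/2}\int P_{\theta'}(x_1^n|s_0)\,\nu_j(d\theta')\le j\,c^{2j}n^{d_j/2}\,Q_j(x_1^n).
$$

As $j\le2^j$, the lemma holds with $C=2c^2$. □

### B. A Lower Bound on the Conditional Mixture Probabilities

Consider the joint law of states and symbols underlying $Q_j$, and condition on $s_0^{i+1}$ and $x_1^i$. Let $M\le i$ be the number of times $t$, $1\le t\le i$, at which $s_t=s_{i+1}$, and let $m$ be the number of these at which $x_t=x$. By (A.1), the conditional probability that $X_{i+1}=x$ equals $(m+\frac12)/(M+\frac q2)$, which is at least $1/(2i+q)$. Averaging over the states, we obtain

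$$
Q_j(x_{i+1}|x_1^i)\ge\frac1{2i+q}\qquad\text{for all }j\ge1,\ i\ge0. \tag{A.4}
$$

## References

[1] O. Cappé, E. Moulines, and T. Rydén, *Inference in Hidden Markov Models*. New York: Springer, 2005.

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[3] I. Csiszár, "Information theoretical methods in statistics," class notes, Univ. Maryland, College Park, 1990; as reported in [16].

[4] L. D. Davisson, R. J. McEliece, M. B. Pursley, and M. S. Wallace, "Efficient universal noiseless source codes," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 269–279, 1981.

[5] R. Douc, E. Moulines, J. Olsson, and R. van Handel, "Consistency of the maximum likelihood estimator for general hidden Markov models," *Ann. Statist.*, vol. 39, pp. 474–513, 2011.

[6] T. Dumont, "Context tree estimation in variable length hidden Markov models," arXiv:1109.0392.

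[7] L. Finesso, "Consistent estimation of the order for Markov and hidden Markov chains," Ph.D. dissertation, Univ. Maryland, College Park, 1990.

[8] C.-D. Fuh and T. Pang, "Bayesian information criterion for general hidden Markov models: Consistency and optimal error exponents," arXiv:2612.43516.

[9] E. Gassiat and S. Boucheron, "Optimal error exponents in hidden Markov models order estimation," *IEEE Trans. Inform. Theory*, vol. 49, pp. 964–980, 2003.

[10] E. Gassiat and J. Rousseau, "About the posterior distribution in hidden Markov models with unknown number of states," *Bernoulli*, vol. 20, pp. 2039–2075, 2014.

[11] S. Kiefer and A. P. Sistla, "Distinguishing hidden Markov chains," in *Proc. ACM/IEEE Symp. Logic in Computer Science*, 2016; arXiv:1507.02314.

[12] J. C. Kieffer, "Strongly consistent code-based identification and order estimation for constrained finite-state model classes," *IEEE Trans. Inform. Theory*, vol. 39, pp. 893–902, 1993.

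[13] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 199–207, 1981.

[14] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, pp. 38–53, 1973.

[15] B. G. Leroux, "Maximum-likelihood estimation for hidden Markov models," *Stochastic Process. Appl.*, vol. 40, pp. 127–143, 1992.

[16] C.-C. Liu and P. Narayan, "Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1167–1180, 1994.

[17] J. R. Norris, *Markov Chains*. Cambridge, U.K.: Cambridge Univ. Press, 1997.

[18] A. Perez, "Generalization of Chernoff's result on the asymptotic discernibility of two random processes," *Colloq. Math. Soc. János Bolyai*, vol. 9, pp. 619–632, 1972.

[19] J. Rissanen, *Stochastic Complexity in Statistical Inquiry*. Singapore: World Scientific, 1989.

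[20] D. Ryabko, "A criterion for hypothesis testing for stationary processes," arXiv:0905.4937.

[21] L. Schwartz, "On Bayes procedures," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 4, pp. 10–26, 1965.
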